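# Exponential Quantum Communication Advantage Under Any Sharding of a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is spread over several devices because it does not fit on one. Its designer may then split, replicate or re-encode the weights to save communication. Known quantum advantages for distributed inference assume a fixed split, and the standard hard instances lose their advantage once this freedom is granted. We prove that an exponential advantage can survive it. There are models with $n$ bits of weights that two quantum devices, each storing half, evaluate with $O(\log n)$ qubits. Two classical devices, each storing *any* $0.99n$ bits computed from the weights, need $n^{1-\varepsilon}$ bits, even though both see the input. The constant $0.99$ can be replaced by any constant below one. For a second family, no cluster of up to $2^n$ classical devices, each with the memory of a quantum device, can avoid polynomial communication. Both families use random lookup tables. We also give a polynomial-time model whose advantage survives every encoding with sufficiently small redundancy. All three results follow from simulations that turn a protocol for an arbitrarily encoded model into an ordinary two-party protocol of the same cost.

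## 1 Introduction

The weights of a large model exceed the memory of a single device, so inference requires communication. How much is required depends on where the weights are stored, and this is a design choice. A model can be cut between layers or within them. Spare memory can hold copies, sketches or coded combinations of weights. The cost of preparing such a layout is paid once and shared by all later inputs.

Gilboa, Michaeli, Soudry and McClean [1] proposed quantum networks as a way around the communication bottleneck. They showed that certain pipelined models can be evaluated with logarithmically many qubits, while classical protocols need polynomially many bits. Their lower bound gives each player a prescribed part of the model, and it does not involve memory. It therefore does not say whether a better classical layout would close the gap. For their hard instances it would: a small sketch of the weights lets one device answer alone (Lemma 1).

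This raises the question that decides whether such an advantage can matter in deployment. Can a quantum network beat *every* classical layout that fits in memory? We answer it by allowing each classical device to store an arbitrary function of all the weights, and by giving the input to every device for free. Our results are these:

- For suitable models, nearly linear classical communication must cross every cut that leaves each side with memory for at most a $1-\delta$ fraction of the weights. Logarithmically many qubits per layer suffice (Theorem 1). If one side can hold all the weights, only the answer has to cross.
- For suitable models, adding classical devices does not remove the advantage, even if there are exponentially many (Theorem 2).
- The advantage holds for a polynomial-time model when the spare memory is sublinear, with a trade-off between the spare memory and the lower bound (Theorem 3).

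The bounds are unconditional and allow any number of rounds. The models in Theorems 1 and 2 are not explicit.

## 2 Preliminaries

### 2.1 Model parallelism and redundancy

Pipelining assigns consecutive layers to consecutive devices [2]. It is the layout our quantum protocols use. Classical systems can often do better by spending memory. Replication reduces the communication of matrix multiplication [3], and coded storage and messages reduce that of MapReduce [4]. A lower bound against one layout is thus weak evidence about the best classical system. Memory also plays a role in the quantum advantage of Zhao et al. [5], but there the resource is the space of one machine reading a stream.

### 2.2 Communication complexity

Exponential quantum advantages for a fixed partition go back to Raz [6], and nearly optimal ones are known [7, 8, 9]. The *best-partition* model [10, 11] lets the designer choose which input bits each player holds. It permits neither redundancy nor coding.

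The closest earlier results concern overlapping inputs. Wang, Wu and Yang [12] prove an explicit separation of $O(\log n)$ qubits from $\tilde\Omega(n^{1/32})$ bits for three players with numbers on their foreheads, following the one-way separation of Yang and Zhang [13]. Beame et al. [14] used random functions to separate classical classes in that model. In all these works the problem fixes what each player sees. Here the classical designer chooses it, knowing the problem. To our knowledge no quantum advantage was known in this setting.

A deterministic protocol is a binary tree with a device at each internal node and an output at each leaf. Its cost is its depth. For a partial Boolean function $g$ on $\mathbb F_2^N$, let $R(g)$ be the public-coin cost of computing $g(u+v)$ with error $0.45$ when Alice holds $u$ and Bob holds $v$. Using error $1/3$ changes this by at most a constant factor.

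## 3 Distributed inference with bounded memory

Let $f(w,x)$ be a partial Boolean function of weights $w\in\{0,1\}^n$ and an input $x$.

**Definition 3.1.** A *sharding* onto $k$ devices with memory $S$ is a list of arbitrary functions $s_1,\dots,s_k:\{0,1\}^n\to\{0,1\}^S$.

**Problem 1 (Sharded inference).** The designer chooses a sharding, possibly at random, and device $i$ stores $s_i(w)$. All devices then receive $x$ and all random bits. They communicate by broadcast, in an order that may depend on $x$ and on earlier messages. For every $(w,x)$ in the domain, they must output $f(w,x)$ with probability at least $2/3$.

Computation and scratch space are free while an input is processed. The memory contents after any fixed list of earlier inputs form another sharding. A lower bound for Problem 1 therefore applies to every input of a stream.

The hard instances of [1, Lemma 3] with large dimension become easy in this setting. They have $\Theta(d^2)$ parameters and the following form.

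**Lemma 1.** *Suppose a circuit starts from the amplitude encoding of a unit vector $x\in\mathbb C^d$, applies unitaries that do not depend on $x$, and measures a Pauli operator. Then one classical device with memory $O(\varepsilon^{-2}d\log(d/\varepsilon))$ can estimate the loss to within $\varepsilon$, with probability $2/3$ for each $x$.*

Proof: Appendix B.1.

To resist sketching, our models let the input choose a feature of each layer's weights. Write $n=Lm$ and $w=(w_1,\dots,w_L)$ with $w_j\in\{0,1\}^m$. Throughout, $m$ is large, $2\le L\le m$ and $\log^2 n\le N\le m$. The letter $\gamma$ denotes a sufficiently small absolute constant.

**Definition 3.2.** A *feature map* is a tuple $h=(h_1,\dots,h_L)$ of functions $h_j:\{0,1\}^m\to\mathbb F_2^N$. Put $H(w)=\sum_j h_j(w_j)$. A *model* is specified by a list $\mathcal H$ of feature maps and a partial Boolean function $g$ on $\mathbb F_2^N$. Its input $x$ consists of the index of some $h\in\mathcal H$ and a shift $y\in\mathbb F_2^N$. Its output is
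$$f(w,x)=g(H(w)+y).$$

We take $g=g_0\circ\mathrm{IP}$, where $g_0$ is a partial function on $\nu$ bits. Each of these bits is the inner product modulo two of two strings of length $\Theta(\log\nu)$, and unused coordinates are ignored.

**Lemma 2.** *If $g_0$ has a bounded-error quantum algorithm with $T$ queries, then $L$ devices, with device $j$ storing only $w_j$, compute $f$ with $O(TL\log N)$ qubits.*

Proof: Appendix B.2. For $L=2$ this protocol alternates data-dependent unitaries of the two players, as in [1, Definition 3.1], with discrete weights.

### 3.1 Communication across a cut

Fix a sharding, a feature map $h$ and a deterministic protocol $\Pi$. For uniform $w$, define
$$p(z,o)=2^N\Pr[H(w)=z,\ \Pi\text{ outputs }o].$$
Call $\tilde p$ *$c$-realizable* if some two-party public-coin protocol of cost at most $c$ outputs $o$ on each input $(u,v)$ with probability $\tilde p(u+v,o)$.

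The sharding is *simulable at $h$* if every $\Pi$ of cost $c\le N$ has a $c$-realizable $\tilde p$ with $|p-\tilde p|\le2^{-N}$ pointwise. It is *weakly simulable* if we only require $p\le1.1\,\tilde p+2^{-N}$.

**Lemma 3.** *If every sharding in a class is weakly simulable at $98\%$ of the maps in $\mathcal H$, then solving Problem 1 with shardings from that class costs at least $\min(N,R(g))$.*

Proof: Appendix B.3. The main technical result is the next lemma.

**Lemma 4.** *Let $0<\delta<1$ and $N\le\gamma\delta^2m/\log n$. Every sharding onto two devices with memory at most $(1-\delta)n$ is simulable at a uniformly random $h$ with probability $1-o(1)$.*

Proof: Appendix B.6.

The proof views a sharding as a bipartite graph whose vertices are memory contents and whose edges are weight vectors. This graph may be sparse and have no four-cycles, so a two-party problem cannot simply be embedded in it. We instead split its edges into pieces whose adjacency operators are hypercontractive. Such an operator has few significant singular values. Each device can therefore exert only a small family of influences on the other, and a random feature map looks uniform to that whole family. A minimax argument then replaces each device by a player who knows only a feature vector.

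The last step is a dense model argument in the style of [15, 16, 17]. Passing to a subgraph of maximal density is related to the use of spreadness in [18]. Counting large eigenvalues by random walks follows [19].

**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$. There is a model with $n=Lm$ bits of weights and inputs of at most $4n$ bits with the following properties.*

1. *$L$ quantum devices with memory $m$ evaluate it with $O(L\log n)$ qubits.*
2. *If a classical cluster is divided into two groups, each of total memory at most $(1-\delta)n$, then $\Omega(m^{1-\varepsilon})$ bits must pass between the groups.*

Proof: Appendix B.6.

For $L=2$ the bound is nearly optimal, since $O(n)$ bits suffice for any model. For larger $L$, suppose each device holds at most $\delta n$ bits and the cluster holds at most $(2-3\delta)n$. Filling one group greedily gives a cut as in the theorem. So the bound applies to clusters of small devices with room for almost two copies of the model.

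## 4 Clusters of any size

A cluster with more total memory need not have such a cut. We handle it by a second simulation, in which the classical devices have essentially the memory of the quantum ones.

**Lemma 5.** *Let $k\le N\le\gamma m/k^2$. Every sharding onto $k$ devices with memory at most $m+N$ is simulable at a uniformly random $h$, except with probability $\exp(-2^{3N})$.*

Proof: Appendix B.7.

The devices whose contents are nearly determined by $w_1$ play for Alice, and those nearly determined by $w_2$ play for Bob. The others are replaced by public randomness. The proof adapts the sampling argument of Katz and Trevisan for locally decodable codes [20].

**Theorem 2.** *There is a model with inputs of at most $4n$ bits that $L$ quantum devices with memory $m$ evaluate with $O(L\log^3n)$ qubits, while every cluster of at most $2^n$ classical devices with memory $m$ needs $\Omega(m^{1/4})$ bits.*

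*Moreover, for fixed $\varepsilon>0$ and each $k\le m^{1/4}$, there is a model with quantum cost $O(L\log n)$ for which $k$ such classical devices need $\Omega((m/k^2)^{1-\varepsilon})$ bits.*

Proof: Appendix B.7. Some limit on the number of devices is necessary, since $2^{4n}$ of them could store one answer each.

## 5 A polynomial-time model

Let $\mathcal H_{\rm poly}$ consist of all tuples of polynomials of degree less than $2n$ over $\mathbb F_{2^m}$, with outputs truncated to $N$ bits. The input lists their coefficients.

**Lemma 6.** *Let $N\le\gamma\sqrt m$. Every sharding onto two devices with memory at most $n/2+\gamma n/N$ is weakly simulable at a $1-o(1)$ fraction of $\mathcal H_{\rm poly}$.*

**Theorem 3.** *Fix $\varepsilon>0$ and let $\log^2n\le N\le\gamma\sqrt m$. There is a polynomial-time model, with inputs of $O(n^2)$ bits, that $L$ polynomial-time quantum devices with memory $m$ evaluate with $O(L\log N)$ qubits. Classically, $\Omega(N^{1-\varepsilon})$ bits must pass between any two groups that make up the cluster and each have memory at most $n/2+\gamma n/N$.*

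Proofs: Appendix B.8.

For example, with $L=2$ and $n^{0.9}$ spare bits per device, the separation is $O(\log n)$ against $n^{0.1-\varepsilon}$. Similar product trade-offs between redundancy and cost occur for succinct data structures [21].

## 6 Discussion

Exponential quantum advantage in distributed inference does not depend on forcing a poor layout on the classical side. It can follow from a shortage of memory alone. The simulations hold for every $g$, so stronger two-party bounds for $g(u+v)$ transfer without further work.

The results have limits. The models are built for the proof, compute partial functions, and are not claimed to resemble trained networks. In Theorems 1 and 2 the list $\mathcal H$ is an exponentially large random table. It is public to the classical designer, and each quantum device reads one entry per input, so these theorems can be read as results relative to a random oracle. Finally, we treat inputs one at a time. With free scratch space, a large batch can be served by exchanging the shards once. Appendix C lists the main remaining questions.

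## Appendix A. Notation and results used

Set $\lambda=2^{-10N}$. Since $N\ge\log^2n$, the number $2^N$ exceeds every fixed polynomial in $n$. Logarithms are base two. Function norms and inner products use uniform probability measures unless stated otherwise, and $q'$ is the conjugate exponent of $q$. We write $w_J=(w_j)_{j\in J}$. The letter $\chi$ denotes a nontrivial character of $\mathbb F_2^N$.

For a nonempty set $W$ of weight vectors, define $p_W$ like $p$, with $w$ uniform in $W$. Let $\operatorname{err}(W)$ be the maximum, over protocols of cost $c\le N$, of the sup-norm distance from $p_W$ to the $c$-realizable functions. Then $\operatorname{err}(W)\le2^N$. Realizable functions form a convex set, so for a partition of $W$,
$$|W|\operatorname{err}(W)\le\sum_i|W_i|\operatorname{err}(W_i).\tag{1}$$
Adding the same public random vector to both inputs makes any two-party protocol's output distribution depend only on $u+v$.

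We use four published results.

**(F1)** [7, Corollaries 1.4 and 1.6], [22]. For each $\varepsilon>0$ there is a polynomial-time partial function $g_0$ on $\nu$ bits, namely $k$-Forrelation for a constant $k$, with an efficient $O(1)$-query quantum algorithm. The two-party function $g_0\circ\mathrm{IP}$, with strings of length $\Theta(\log\nu)$, has randomized cost $\Omega(\nu^{1-\varepsilon})$.

Taking $u=(z',0)$ and $v=(0,z'')$ embeds that function in $g(u+v)$. After adjusting $\varepsilon$ and padding, we get for all large $N$ a function $g$ with $T=O(1)$ and $R(g)=\Omega(N^{1-\varepsilon})$.

**(F2)** [23, Theorem 1]. Let $G$ map two inputs to $\nu$ inner products of strings of length $b=\lceil100\log\nu\rceil$. For each rectangle $Q$ and each $d$, there is a nonnegative combination $\Gamma$ of conjunctions of at most $d$ literals such that, for all $t\in\{0,1\}^\nu$, a uniform element of $G^{-1}(t)$ lies in $Q$ with probability $(1\pm2^{-\Omega(b)})\Gamma(t)\pm2^{-\Omega(db)}$.

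**(F3)** Matrix Khintchine inequality [24]. For symmetric $d\times d$ matrices $Y_i$ and independent uniform signs $\xi_i$,
$$\mathbb E\operatorname{tr}\Big(\sum\xi_iY_i\Big)^{2t}\le d\,\Big(2t\,\Big\|\sum Y_i^2\Big\|\Big)^t.$$

**(F4)** Bonami's inequality [25, Theorem 9.21]. A multilinear polynomial $P$ of degree at most $L$ in independent uniform signs satisfies $\|P\|_q\le q^{L/2}\|P\|_2$ for $q\ge2$.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

This is the sketch of [26]. The loss is $\langle x|O|x\rangle$, where $O$ depends only on the weights and $\|O\|\le1$. For uniform $r\in\{\pm1\}^d$, the variable $\langle x|O|r\rangle\langle r|x\rangle$ has the loss as its mean. Its second moment is at most $3$, by Cauchy–Schwarz and $\mathbb E|\langle r|v\rangle|^4\le3\|v\|^4$. Store $Or$ for $O(\varepsilon^{-2})$ public vectors $r$, with entries rounded to within $\varepsilon/(10d)$, and average. ∎

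### B.2 Proof of Lemma 2

We follow [27]. The first device runs the query algorithm. To query position $i$ in superposition, it sends $|i\rangle$ and a blank register of $O(\log N)$ qubits through all the devices and back. Device $j$ adds the relevant block of $h_j(w_j)$ to the register, and the first device also adds the block of $y$. The first device answers the query from the register. A second trip erases it. ∎

### B.3 Proof of Lemma 3

Take a protocol for Problem 1 of cost $c\le N$, and fix $z$ in the domain of $g$. Choose $w$ and $h\in\mathcal H$ uniformly, and set $y=z+H(w)$. Let $p_{h,y}$ be the function $p$ for input $(h,y)$ and fixed coins. Given $h$ and the coins, the probability of output $o$ is exactly
$$\mathbb E_y\,p_{h,y}(z+y,o),\qquad y\text{ uniform}.\tag{2}$$

Alice and Bob publicly sample the coins, $h$ and a uniform $y$. If the sharding is weakly simulable at $h$, they run the protocol realizing $\tilde p_{h,y}$ on $(u+y,v)$. Otherwise they guess. If $u+v=z$, their success probability $\sigma$ satisfies $2/3\le0.02+1.1\sigma+2^{-N}$. Hence $\sigma>0.55$ and $c\ge R(g)$. ∎

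**Choosing the list.** There are at most $2^{n4^n}$ shardings onto a given number $k\le2^n$ of devices with a given memory $S\le n$. Suppose each has some property at a uniformly random $h$ with probability at least $0.99$. Draw $2^{3n}$ independent maps. By Hoeffding's inequality and a union bound, there is an outcome in which every sharding has the property at $98\%$ of them. This list $\mathcal H$ gives inputs of $3n+N\le4n$ bits.

### B.4 Replacing devices by two players

Fix a sharding, a set $W$ and a set $J\subseteq[L]$. Let $a$ and $b$ be functions on $W$, called *views*, such that $a$ determines $w_J$ and $b$ determines $w_{J^c}$. Assign some devices whose contents are determined by $a$ to Alice, and some whose contents are determined by $b$ to Bob. Call the rest *neutral*. None of these choices may depend on $h$.

With $w$ uniform in $W$, let
$$\mathcal D_A=\{\,\mathbb E[\psi(b)\rho(w)\mid a]\,\},$$
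where $|\psi|\le1$ and $\rho$ is a product of one Boolean function of each neutral device's contents. Define $\mathcal D_B$ symmetrically.

**Lemma 7.** *Suppose that for some $\tau\le\lambda^4$:*

- *(a) $\mathcal D_A$ and $\mathcal D_B$ can each be covered by $\exp(\lambda^4/\tau)$ balls of radius $\lambda$ in $L^1(W)$.*
- *(b) With probability at least $1-\lambda$, some $w_j$ with $j\in J$ takes a value whose probability is at most $\tau$. The same holds for $J^c$.*

*Then for uniformly random $h$, we have $\operatorname{err}(W)\le2^{-5N}$ except with probability $\exp(-2^{4N})$.*

*Proof.* Put $U_A(a)=\sum_{j\in J}h_j(w_j)$ and $U_B(b)=\sum_{j\notin J}h_j(w_j)$. The indicator of a leaf $\pi$ factors as $\alpha_\pi(a)\beta_\pi(b)\rho_\pi(w)$, according to who owns each node on its path. A deterministic strategy for Alice chooses a child at each of her nodes. Let $\mathcal S$ be the set of vectors in $\{0,1\}^{\rm leaves}$ that mark the leaves consistent with one such strategy. Then $\alpha(a)\in\mathcal S$.

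*The features look uniform.* Consider all functions
$$\Phi(a)=\max_{s\in\mathcal S}\sum_\pi s_\pi\phi_\pi(a),\qquad\phi_\pi\in\mathcal D_A,$$
over all trees of depth at most $N$. There are at most $3^{2^{N+1}}$ possible sets $\mathcal S$ and at most $2^N$ leaves. Clip the centers in (a) to $[-1,1]$ and substitute them for the $\phi_\pi$. This covers the functions $\Phi$ by $\exp(\lambda^3/\tau)$ balls of radius $2^N\lambda$, with centers bounded by $2^N$.

Fix one center $\Phi$ and a character $\chi$. Split $W$ according to the first $j\in J$ for which $w_j$ has probability at most $\tau$. The contribution of part $j$ to $\mathbb E[\chi(U_A)\Phi]$ has the form $\sum_\omega c_\omega\chi(h_j(\omega))$. The coefficients do not depend on $h_j$, and $\sum c_\omega^2\le4^N\tau$. By Hoeffding's inequality, this contribution exceeds $2^N\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/2\tau)$.

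Take a union bound over centers, characters, indices $j$ and both players. Except with probability $\exp(-2^{4N})$, every $\Phi$ satisfies
$$|\mathbb E[\chi(U_A)\Phi]|\le(L+2)2^N\lambda\le4^N\lambda.$$
Summing over characters gives, for all $u$ and $\Phi$,
$$\big|\mathbb E[(2^N\mathbf 1_{U_A=u}-1)\Phi]\big|\le2^{-7N},\tag{3}$$
and likewise for Bob.

*The replacement strategies.* Fix a protocol and $u$. For $\tilde\alpha$ mapping views into $\operatorname{conv}\mathcal S$, and functions $|\psi_\pi|\le1$, consider
$$\sum_\pi\mathbb E\big[(2^N\mathbf 1_{U_A=u}\,\alpha_\pi(a)-\tilde\alpha_\pi(a))\,\psi_\pi(b)\rho_\pi(w)\big].\tag{4}$$
Given $\psi$, put $\phi_\pi=\mathbb E[\psi_\pi\rho_\pi\mid a]$ and let $\tilde\alpha(a)$ attain the maximum defining $\Phi(a)$. Then (3) bounds (4) by $2^{-7N}$. The expression is affine in each argument on compact convex sets. By the minimax theorem, a single $\tilde\alpha^u$ achieves this bound for all $\psi$. Since signs can be absorbed into $\psi_\pi$, the bound also holds with an absolute value around each summand. Obtain $\tilde\beta^v$ for Bob in the same way.

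Apply Alice's bound with $\psi_\pi=\mathbf 1_{U_B=v}\beta_\pi$, and then Bob's with $\tilde\alpha^u_\pi$ as the test function. This gives
$$\sum_\pi\Big|4^N\Pr[U_A=u,\,U_B=v,\,\pi]-\mathbb E[\tilde\alpha^u_\pi\tilde\beta^v_\pi\rho_\pi]\Big|\le(2^N+1)2^{-7N}.\tag{5}$$

The last expectation is the probability of $\pi$ in the following two-party protocol. The players publicly sample $w\in W$. Alice plays a random strategy with mean $\tilde\alpha^u(a(w))$, and Bob one with mean $\tilde\beta^v(b(w))$. The public $w$ decides the neutral nodes. Averaging (5) over pairs with $u+v=z$ proves the lemma. ∎

### B.5 The graph of a two-device sharding

**Lemma 8.** *Fix a sharding onto two devices with memory $S<n$. Put $D=2^{n-S}$ and $V=2^{S+1}\lambda^{-L}$. There is a partition of $\{0,1\}^n$, independent of $h$, into $W_0$ and sets $W_J$ for $J\subseteq[L]$, with these properties.*

1. *If the $h_j$ are independent and each is $2n$-wise independent and uniform, then $2^{-n}|W_0|\operatorname{err}(W_0)\le2L\,2^{-2N}$ with probability $1-o(1)$.*
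2. *$W_J$ is the edge set of a simple bipartite graph with at most $V$ vertices per side and degrees at most $D$. The left endpoint of $w$ determines $s_1(w)$ and $w_J$. The right endpoint determines $s_2(w)$ and $w_{J^c}$.*

*Proof.* Split the fibers of $s_1$ into *left cells* of size at most $D$, using at most $2^S+2^n/D=2^{S+1}$ cells. Define right cells from $s_2$. Call layer $j$ *left-heavy* at $w$ if at least $\lambda D$ elements of the left cell of $w$ agree with it on $w_j$. Define right-heavy similarly. Let $W_0$ consist of those $w$ at which some layer is neither. Split it into sets $W_0^j$ according to the first such layer.

Fix $j$ and $\chi$. Let $X$ be the matrix, indexed by left and right cells, whose entries sum $\chi(H(w))$ over the $w\in W_0^j$ in both cells. Condition on all maps other than $h_j$, and write $X=\sum_\omega\chi(h_j(\omega))X_\omega$ according to the value $\omega$ of $w_j$.

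Each $X_\omega$ has absolute row and column sums at most $\lambda D$. These sums, added over $\omega$, are at most $D$. Hence $\sum X_\omega X_\omega^T$ and $\sum X_\omega^TX_\omega$ have norm at most $\lambda D^2$. Apply (F3) with $t=n$ to the symmetric dilation of $X$; this moment depends only on $2n$-wise independence. We get
$$\Pr[\|X\|>2^{-4N}D]\le2^{n+2}(2n\,2^{-2N})^n\le2^{-nN}.$$

So with probability $1-o(1)$, for all $j$ and $\chi$, the sum of $\chi(H(w))$ over the part of $W_0^j$ in any rectangle of cells has absolute value at most $2^{n+1-4N}$. In the Fourier expansion of $p_{W_0^j}(\cdot,o)$, the constant term is realizable at cost zero. Summing the other terms over characters, leaves and $j$ proves the first claim.

For $w\notin W_0$, let $J$ be its set of left-heavy layers. All other layers are right-heavy. Take as endpoints (left cell, $w_J$) and (right cell, $w_{J^c}$). A cell has at most $1/\lambda$ heavy values for each layer, which gives the bound $V$. The two endpoints determine $w$, so the graph is simple. ∎

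We will use the following consequence of simplicity:
$$\text{at most }|B|\text{ edges into a set }B\text{ of right vertices share a value of }w_J.\tag{6}$$

In both applications we remove *pieces* from each $W_J$ as long as at least $\lambda^L2^n$ edges remain. There are at most $2^n$ pieces. The leftover edges have total density at most $(2\lambda)^L\le\lambda$, so they contribute at most $2^N\lambda$ to the error in (1). The pieces come from the next lemma, where $E(A,B)$ counts edges.

**Lemma 9.** *Let $0<\zeta<1/2$ and $2\le q<1/\zeta$. In a nonempty bipartite graph, choose $A,B$ to maximize $E(A,B)/(|A||B|)^{1-\zeta}$. Let $M$ be the adjacency kernel on $A\times B$, scaled to have mean one, and put $M\psi(a)=\mathbb E_bM(a,b)\psi(b)$. For subsets $X,Y$ of relative sizes $\sigma_1,\sigma_2$,*
$$\langle\mathbf 1_X,M\mathbf 1_Y\rangle\le(\sigma_1\sigma_2)^{1-\zeta},\qquad\text{and}\qquad\|M\|_{q'\to q}\le(1-\zeta q)^{-2/q}.$$

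*Proof.* The first inequality restates maximality. Integrating it over level sets gives $\langle\phi,M\psi\rangle\le I(\phi)I(\psi)$ for nonnegative functions, where
$$I(\phi)=\int_0^\infty\Pr[\phi>s]^{1-\zeta}\,ds=\int_0^1\phi^*(t)(1-\zeta)t^{-\zeta}\,dt$$
and $\phi^*$ is the decreasing rearrangement. By Hölder's inequality, $I(\phi)\le(1-\zeta q)^{-1/q}\|\phi\|_{q'}$. ∎

### B.6 Proofs of Lemma 4 and Theorem 1

Pad the memories to $S=\lfloor(1-\delta)n\rfloor$ and apply Lemma 8. Put $\eta=\delta/32$. Apply Lemma 9 to the remaining edges of $W_J$, with $\zeta=1/2-2\eta$ and $1/q=1/2-\eta$.

*Large degrees.* At least $VD\lambda^{2L}/2$ edges remain, and each side has at most $\min(V,2^n)$ non-isolated vertices. Comparing $(A,B)$ with the whole graph, its average degrees satisfy
$$\sqrt{d_Ad_B}\ge\frac{E(A,B)}{(|A||B|)^{1/2+2\eta}}\ge D\lambda^{2L}2^{-4\eta n-1}.$$
Both are at most $D$. Hence both are at least $D\lambda^{4L}2^{-8\eta n-2}\ge2^{\delta n/2}$.

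Vertices of $A$ with degree above $16d_A$ form at most $1/16$ of $A$. By Lemma 9 they meet at most a quarter of the edges. The same holds for $B$. Let the piece $W$ consist of the edges in $A\times B$ that meet no such vertex. It contains at least half of these edges.

From now on, $M$ is the kernel of $W$ on $A\times B$, scaled to mean one. Its row and column means are at most $32$. Lemma 9 bounds the $q'\to q$ norm of the old kernel by $1/(2\eta)$. Therefore both $M$ and $M^T$ have norm at most $1/\eta$ from $L^1$ to $L^1$ and from $L^{q'}$ to $L^q$.

*Few large singular values.* Put $\kappa=(1+2\eta)/(1-2\eta)\ge e^{4\eta}$. By Riesz–Thorin interpolation, both operators have norm at most $1/\eta$ as maps
$$L^{1/(1-\theta)}\to L^{1/(1-\kappa\theta)},\qquad0\le\theta\le\tfrac12-\eta.$$
Let $t=\lceil(\ln n)/4\eta\rceil$ and $\theta=\kappa^{-t}/2\le1/(2n)$. Let $Q$ be the alternating product of $t$ factors $M^T,M,\dots$, acting on functions on $A$. It maps $L^{1/(1-\theta)}$ to $L^2$ with norm at most $\eta^{-t}$. The function $|A|\mathbf 1_a$ has norm $|A|^\theta\le\sqrt2$ in the first space. So the singular values $\sigma_i$ of $M$ satisfy
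$$\sum_i\sigma_i^{2t}=\|Q\|_{\rm HS}^2=\mathbb E_a\big\|Q(|A|\mathbf 1_a)\big\|_2^2\le2\eta^{-2t}.$$
The number $K$ of singular values that are at least $\lambda/4$ is thus at most $2(4/\eta\lambda)^{2t}$. In particular $\log K=O(N\log n/\delta)$.

*Applying Lemma 7.* Use the endpoints as views, with no neutral devices, and put $\tau=2^{-\delta m/4}$. Our assumption on $N$ gives $K\le\lambda^5/\tau$ and $\tau\le\lambda^4$.

The members of $\mathcal D_A$ are the functions $M\psi/M\mathbf 1$, and the view $a$ has density $M\mathbf 1$. So the $L^1(W)$ distance between two of them is at most $\|M(\psi-\psi')\|_2$. Since $\|M\|_{2\to2}\le32$, this is at most $\lambda$ whenever the projections of $\psi$ and $\psi'$ on the top $K$ singular vectors are within $\lambda/64$. A volume bound gives a cover of size $(1+128/\lambda)^K\le\exp(\lambda^4/\tau)$. This proves (a).

By (6), each value of $w_J$ has probability at most $2/d_B\le2^{1-\delta n/2}$ in $W$. At most $\tau^{-L}=2^{\delta n/4}$ values of $w_J$ have all their layers more likely than $\tau$. Their total probability is at most $\lambda$, which proves (b). Bob's side is symmetric.

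A union bound over pieces and (1) now give, with probability $1-o(1)$,
$$\operatorname{err}(\{0,1\}^n)\le2L\,2^{-2N}+2^N\lambda+2^{-5N}\le2^{-N}.$$
This proves Lemma 4. ∎

For Theorem 1, take $N=\lfloor\gamma\delta^2m/\log n\rfloor$, take $g$ from (F1) with $\varepsilon/2$, and choose $\mathcal H$ as in Appendix B.3. Lemma 2 gives the upper bound. For the lower bound, merge each group into one device, allow one further bit to announce the output, and apply Lemma 3. ∎

### B.7 Proofs of Lemma 5 and Theorem 2

Fix $w_3,\dots,w_L$, leaving $2^{2m}$ pairs $(w_1,w_2)$. Take $J=[L]\setminus\{2\}$ and $\Lambda=\lambda^{-13k}$.

*Choosing the teams.* For $I\subseteq[k]$, let the cell $C_I(w)$ consist of the pairs that agree with $w$ on $w_1$ and on $s_i$ for all $i\in I$. Choose $I=I(w)$ to maximize $|C_I(w)|\Lambda^{|I|}$. Comparing with $\emptyset$ and with $I\cup\{i\}$ gives
$$|C_I(w)|\ge2^m\Lambda^{-k},\qquad|C_{I\cup\{i\}}(w)|\le|C_I(w)|/\Lambda\quad(i\notin I).\tag{7}$$
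Define $I'(w)$ in the same way from $w_2$. Partition the pairs according to $(I,I')$, and discard classes of density below $\lambda$. The discarded density is at most $4^k\lambda\le2^{-8N}$.

In a remaining class $W$, use the views $a=(w_1,(s_i)_{i\in I})$ and $b=(w_2,(s_i)_{i\in I'})$. Give $I$ to Alice and $I'\setminus I$ to Bob. Every value of $w_1$ or $w_2$ has probability at most $\tau=2^{-m}/\lambda$, so (b) holds. By (7) and its analogue for $I'$, each view takes at most $2^m\Lambda^k$ values on $W$.

*Covering $\mathcal D_A$.* Fix $\psi$ and $\rho$, and round $\psi$ to multiples of $\lambda/2$. Put $\epsilon_0=\lambda^6$. Independently, sample each value of $b$ with probability $\epsilon_0\Lambda^{-k}$, and each possible content of each neutral device with probability $\epsilon_0$. The expected sample size is at most $\epsilon_02^{m+2N}$.

Let $Z_w$ be the indicator that $b(w)$ and all neutral contents of $w$ are sampled, divided by the probability of that event. For each cell $C=C_I(w)$ with $w\in W$, estimate $\sum_{W\cap C}\psi\rho$ by $\sum_{W\cap C}Z_w\psi\rho$. This estimate is unbiased, and $\operatorname{Var}Z_w\le\epsilon_0^{-k-1}\Lambda^k$.

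Distinct elements of $C$ have different $w_2$ and hence different $b$. Their variables $Z$ are independent unless they share a neutral content, in which case the covariance lies in $[0,\epsilon_0^{-k}]$. By (7), each $w\in W\cap C$ shares a neutral content with at most $k|C|/\Lambda$ elements of $C$. The variance of the estimate is therefore at most
$$|C|^2\big(\epsilon_0^{-k-1}\Lambda^{2k}2^{-m}+k\epsilon_0^{-k}/\Lambda\big)\le\lambda^6|C|^2,$$
using $m\ge k^2N/\gamma$.

Dividing the estimates by $|W\cap C|$ approximates $\mathbb E[\psi\rho\mid a]$. The expected $L^1(W)$ error is at most $\sum_C\lambda^3|C|/|W|\le\lambda^2$. By Markov's inequality, some sample has error at most $3\lambda^2$ and size at most $3\epsilon_02^{m+2N}$. Including the rounding, the error is at most $\lambda$.

The approximation is determined by the sampled items and the values that $\psi$ and the factors of $\rho$ take on them. This needs $O(m)$ bits per item. The logarithm of the number of approximations is thus $O(m\epsilon_02^{m+2N})$, which is below $\lambda^52^m=\lambda^4/\tau$. This proves (a), and Bob's side is symmetric.

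Lemma 7, a union bound over at most $4^k2^n$ classes, and (1) prove Lemma 5. ∎

The second part of Theorem 2 follows from Lemmas 2, 3 and 5 and (F1), with $N=\lfloor\gamma m/k^2\rfloor$.

For the first part we use Simon's problem [28]. Let $g_0$ take the $\nu=\ell2^\ell$ bits describing a map $\{0,1\}^\ell\to\{0,1\}^\ell$. Its value is $1$ for a permutation, and $0$ for a two-to-one map with a nonzero XOR period. It has an algorithm with $O(\ell^2)$ bit queries. Use the string length in (F2), so that $N=\Theta(\ell^22^\ell)$, and choose the largest $\ell$ with $N\le\sqrt{\gamma m}$. Lemma 2 gives the quantum bound.

Put $k=\lfloor\sqrt N\rfloor$. Call $h$ *good* for a sharding onto $2^n$ devices if every set of $k$ devices is simulable at $h$. By Lemma 5 and a union bound over $2^{nk}$ sets, a random $h$ is good with probability $1-o(1)$. Choose $\mathcal H$ as in Appendix B.3.

Suppose a protocol has cost $c\le k$. Fix its coins, a good $h$, and $y$. For each accepting leaf, consider the protocol that follows the path to that leaf and rejects at the first deviation. It involves at most $k$ devices, so it can be simulated. Its simulator's acceptance probability is an average of sums of at most $2^c$ rectangles.

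Sum over accepting leaves and average as in (2), omitting bad $h$. This gives a nonnegative combination $P(u,v)$ of rectangles, of total weight at most $4^c$, such that
$$P\ge0.64\ \text{ if }g(u+v)=1,\qquad P\le0.34\ \text{ if }g(u+v)=0.\tag{8}$$

Restrict to $u=(z',0)$ and $v=(0,z'')$, and apply (F2) with $d=\lfloor2^{\ell/2}/4\rfloor$. A conjunction of $d$ literals reads at most $d$ values of the map. For a uniformly random periodic map, with probability at least $15/16$ no two of those arguments differ by the period. In that event the values are distributed as for a random permutation. So each conjunction is at least $15/16$ times as likely under a random periodic map as under a random permutation. Now (8) gives
$$0.34\ge\big(\tfrac{15}{16}-o(1)\big)\,0.64-4^c\,2^{-\Omega(d\log\nu)}.$$
Hence $c=\Omega(\ell2^{\ell/2})=\Omega(\sqrt N)=\Omega(m^{1/4})$. ∎

### B.8 Proofs of Lemma 6 and Theorem 3

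The maps in $\mathcal H_{\rm poly}$ satisfy the independence condition of Lemma 8. Pad the memories to $S=\lfloor n/2+\gamma n/N\rfloor$. While at least $\lambda^L2^n$ edges of $W_J$ remain, their number is at least $2^{-r}V^2$, where
$$r=2S-n+2+30NL\le3\gamma n/N.$$

Apply Lemma 9 with $q=100N$ and $\zeta=1/(2q)$. Let the piece $W$ consist of all remaining edges in $A\times B$. Maximality gives
$$\frac{|W|}{|A||B|}\,(|A||B|)^\zeta\ge2^{-r}V^{2\zeta}.$$
Since $|A|,|B|\le V$, it follows that
$$0\le M\le2^r,\qquad|A|,|B|\ge V2^{-2qr},\qquad\|M\|_{q'\to q}^q\le4.$$

Let $X\subseteq A$ be the vertices with a given value of $w_J$, and let $\sigma$ be their relative size. Lemma 9 applied to $A\setminus X$ shows that $X$ meets at least a fraction $1-(1-\sigma)^{1/2}\ge\sigma/2$ of the edges. By (6), $\sigma\le2|B|/|W|\le2^{r+1}/|A|\le2^{-n/3}$. The same holds on the right.

*Restricting to one feature value.* Let $\mu_u$ be the measure on $A$ with density $2^N\mathbf 1_{U_A=u}$. Define $\mu'_v$ on $B$ similarly. Put
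$$\Delta_u(b_1,\dots,b_q)=\mathbb E_a\Big[(2^N\mathbf 1_{U_A=u}-1)\prod_iM(a,b_i)\Big].$$
Expand the first factor in characters. For each $\chi$, the corresponding term is a multilinear polynomial of degree at most $L$ in the signs $\chi(h_j(\omega))$. Its squared coefficients sum to at most $2^{2qr-n/3}$. The $q$-th moment depends only on $q$-wise independence, so (F4) gives
$$(\mathbb E_h\Delta_u^q)^{1/q}\le2^Nq^{L/2}2^{qr-n/6}\le2^{-n/7}.$$

Average over the $b_i$ and apply Markov's inequality. Then $\|\Delta_u\|_q\le2^{-n/8}$, except with probability $2^{-nq/56}$. The same argument without the product gives $|\mu_u(A)-1|\le2^{-n/8}$. With probability $1-o(1)$, these bounds hold for all pieces, all $u$, and both sides.

Expanding the $q$-th power and using Hölder's inequality, every $\psi$ on $B$ satisfies
$$\|M\psi\|_{L^q(\mu_u)}^q\le\|M\psi\|_q^q+2^{-n/8}\|\psi\|_{q'}^q\le5\|\psi\|_{q'}^q.\tag{9}$$
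For $\phi$ on $A$, put $\tilde\phi=2^N\mathbf 1_{U_A=u}\phi$. By duality, (9) gives $\|M^T\tilde\phi\|_q^q\le5\|\phi\|^q_{L^{q'}(\mu_u)}$. Also $\|\tilde\phi\|_{q'}^q=2^N\|\phi\|_{L^{q'}(\mu_u)}^q$. The first inequality of (9), on Bob's side, now yields
$$\|M^T\tilde\phi\|_{L^q(\mu'_v)}^q\le6\|\phi\|_{L^{q'}(\mu_u)}^q.$$
For a leaf $\pi$ with rectangle $X\times Y$, Hölder's inequality therefore gives
$$4^N\Pr_{w\in W}[U_A=u,\,U_B=v,\,\pi]\le6^{1/q}\big(\mu_u(X)\mu'_v(Y)\big)^{1-1/q}.\tag{10}$$

*The simulator.* Alice samples $a$ in proportion to $\mu_u$, and Bob independently samples $b$ in proportion to $\mu'_v$. They run the protocol on the memory contents determined by $a$ and $b$, whether or not these form an edge.

If they reach $\pi$ with probability $t_\pi$, the right side of (10) is $(1+o(1))t_\pi^{1-1/q}$. This is at most $1.1\,t_\pi$ when $t_\pi\ge2^{-4N}$, and at most $2^{-3N}$ otherwise. Summing over leaves with a given output and averaging over $u+v=z$ gives $p_W\le1.1\,\tilde p+2^{-2N}$. Combining the pieces with $W_0$ and the leftover edges proves Lemma 6. ∎

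Theorem 3 follows from Lemmas 2, 3 and 6 with $g$ from (F1), merging each group into one device as before. ∎

## Appendix C. Open questions

**Explicit models at the memory threshold.** Does Theorem 1 hold for a polynomial-time model? Full randomness is used only to prove (3), where the tests are maxima of functions close to a low-dimensional space. Recent bounds for signs of low-rank matrices [29] concern related tests, but we do not know how to derive (3) from them.

**Larger devices in large clusters.** Does Theorem 2 hold when $L$ is large and the classical devices have twice the memory of the quantum ones? Our proof relies on a counting argument from the theory of locally decodable codes, and that argument allows only a small excess.

**Natural architectures.** Lemma 1 shows that some data must enter the circuit after the initial state, or be encoded in a much larger space, for an advantage to survive sketching. It would be valuable to know whether ordinary data re-uploading circuits already have the robustness proved here.
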